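# Two Copies, Four Cases: The Worst-Case Cost of Verifying Global Robustness in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network is globally robust if any two nearby inputs produce nearby outputs. The standard way to verify this runs a solver on two copies of the network. For $n$ ReLU nodes, this raises the number of cases from $2^n$ to $4^n$. We show that for deep networks the increase cannot be avoided in the worst case.

We construct polynomial-size networks with $n$ ReLU nodes (linear nodes are not counted) on which every true output bound over a box has a proof with $O(n)$ linear-arithmetic lemmas. Every such proof of the optimal global robustness bound, or of a bound exponentially close to it, needs $4^{n-O(n/\log n)}$ lemmas. This holds unconditionally, even with arbitrary new linear atoms, unlimited Boolean reasoning, and any number of auxiliary variables computed from non-input nodes. Under the Strong Exponential Time Hypothesis, no algorithm improves on the base 4. Depth matters: the base is exactly 2 for one hidden layer, at least 3 for two, and tends to 4 as the depth grows.

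## 1 Introduction

Verification tools are increasingly asked to guarantee that a neural network does not overreact to small changes in its input. Most such guarantees are *local*: they concern the neighborhood of one chosen point. A deployed controller will meet points that nobody chose, and so needs a *global* guarantee covering all pairs of nearby inputs.

Katz et al. [12] formulated global robustness when they introduced the Reluplex solver, and encoded it with two copies of the network. They could verify it only for small networks. They attributed this partly to the doubled number of ReLUs, and left its scalability open. Each ReLU is either active or inactive, so doubling the ReLUs squares the number of cases.

It is natural to suspect that this cost is an artifact of the encoding. The copies have the same weights and receive almost the same input, and a line of verifiers exploits such similarity by relating corresponding nodes [1, 8, 14, 19]. Could a sufficiently clever method bring the $4^n$ cases back to about $2^n$? NP-completeness does not answer this question. Neither can a lower bound for queries on a single copy, which never need more than $2^n$ cases.

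We show that the answer is yes for one hidden layer and no beyond it. Our contributions are:

1. An unconditional lower bound of $4^{n-O(n/\log n)}$ on the number of linear-arithmetic lemmas needed to prove a tight global robustness bound. On the same networks, local queries need only $O(n)$ lemmas.
2. A lower bound with the same base on the running time of all algorithms, assuming the Strong Exponential Time Hypothesis (SETH).
3. Bounds for each fixed depth, which determine the base for one hidden layer.
4. An extension to properties of $k$ executions, where the base is $2^k$.

The unconditional bound covers solvers that learn arbitrary linear relations between the copies. It survives even if the solver gets, free of charge, every true fact about the computation after the first affine layer. It reaches full strength only when the bound to be proved is exponentially close to optimal. The SETH result needs only an inverse-polynomial gap.

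Section 2 defines the queries and the proof model. Section 3 states the results, and Section 4 constructs the networks. Section 5 discusses related work and Section 6 concludes. The proofs are in the appendix.

## 2 Background

**Neural Networks.** A network $N$ has inputs $x\in[0,1]^D$ and one output. Its *first layer* is a vector $h$ of affine functions of $x$. Every later node is an affine function of earlier non-input nodes, or the ReLU $\max(0,v)$ of such a node $v$. We write $n$ for the number of ReLU nodes. The *depth* is the largest number of ReLU nodes on a path, so depth 1 means one hidden layer.

Linear nodes are not counted in $n$. In a strictly layered format they can be realized by ReLUs with a large bias, which are always active and never need a split. A maximum of two values, or an absolute value, costs one ReLU.

A network is *monotone* if its output is nondecreasing in every input.

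**Local and Global Queries.** A *local query* asserts an upper or lower bound on $N$ over a box inside $[0,1]^D$. Throughout, $\delta\in(0,1)$ is a fixed rational, and

$$\omega(N)=\max\{|N(x)-N(x')| : x,x'\in[0,1]^D,\ \|x-x'\|_\infty\le\delta\}.$$

Following [12], $N$ is *$\epsilon$-globally robust* if $\omega(N)\le\epsilon$.

A query is encoded as a formula over *atoms* $f\ge0$, with $f$ affine. The formula has a variable for each node of each copy. It is the conjunction of:

- the input constraints;
- the affine equations, each written as two atoms;
- for each ReLU with input $v^b$ and output $v^f$, the disjunction $(v^b\ge0\wedge v^f=v^b)\vee(v^b\le0\wedge v^f=0)$ of its two *phases*;
- the negation of the property.

The property holds exactly when this formula is unsatisfiable.

**Certificates.** A *theory lemma* is a clause over atoms that is valid over the reals. Its atoms may have arbitrary real coefficients and need not occur in the query. A *certificate* is a finite set of theory lemmas whose conjunction with the query is propositionally unsatisfiable. We count only the lemmas, so all Boolean reasoning is free.

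A solver yields a certificate whenever each of its arithmetic deductions is a linear implication. An infeasible simplex call gives one lemma, and so does a bound derived from a tableau row. A linear bound on one ReLU takes a lemma per phase. Splitting on new atoms [2] and learning conflict clauses cost nothing.

Our lower bounds hold in a stronger model. An *assisted certificate* may also use, at no cost:

- finitely many *auxiliary variables*, each an arbitrary real function of the first-layer vectors of the copies;
- any propositional formula whose atoms mention no input variable, provided it holds for all real values of the first-layer vectors when the other variables are computed from them.

Theory lemmas may mention auxiliary variables. The model thus permits extra ReLUs, products and binary expansions of hidden nodes, and exact nonlinear relations between the hidden nodes of the two copies. It does not permit auxiliary variables that read the inputs directly.

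**SETH.** The hypothesis [11] states that for every $\eta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$.

## 3 From Local to Global Robustness

We begin with the upper bounds.

**Proposition 1.** *An $\epsilon$-globally robust network with $n$ ReLUs has a certificate with at most $2\cdot4^n$ lemmas. At depth 1, $2^{n+1}+8n$ lemmas suffice. For rational data, global robustness is decidable in time $4^n$, respectively $2^n$, times a polynomial in the input size.*

The main theorem shows that both bases are optimal.

**Theorem 1.** *For each row of the table and all large $n$, there is an explicit monotone network $N$ of the given depth, with at most $n$ ReLUs, $n^{O(1)}$ inputs and nodes, and $O(\log n)$-bit rational weights, such that:*

*(i) every true local query on $N$ has a certificate with at most $4n$ lemmas;*

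*(ii) if $0<\gamma\le1$ and $\omega(N)\le\epsilon<\omega(N)+\gamma$, then every assisted certificate of $\epsilon$-global robustness has at least*

$$\min\{F(n),\ 1/(\gamma\, n^{O(1)})\}$$

*lemmas.*

| Depth | $F(n)$ |
|---|---|
| $1$ | $2^{n-2}$ |
| $2$ | $\Omega(3^n/n)$ |
| $b+2$, for fixed $b\ge1$ | $\Omega(4^{bn/(b+1)}/n)$ |
| $O(\log n)$ | $4^{n-O(n/\log n)}$ |

In particular, $F(n)$ lemmas are needed whenever $\epsilon-\omega(N)<5^{-n}$.

**Theorem 2.** *Assume SETH, and let $\eta>0$. Global robustness cannot be decided in time $4^{(1-\eta)n}$ times a polynomial in the input size. This holds for monotone networks of a constant depth depending on $\eta$, with polynomially bounded weights, under the promise $|\omega(N)-\epsilon|\ge1$. The same holds with base 2 at depth 1, and with base 3 at depth 2.*

On a monotone network, a local query is decided by evaluating one corner of the box. The hard instances of both theorems are therefore locally trivial.

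**Theorem 3.** *For every fixed $k\ge2$ and all large $n$, there is a polynomial-size network with at most $n$ ReLUs, and a true linear property of $k$ of its executions, whose assisted certificates all have at least $2^{kn-O(n/\log n)}$ lemmas.*

Enumerating the phases of all $k$ copies proves this property with at most $2^{kn}$ lemmas.

## 4 Constructing the Networks

The construction has three steps. We define a convex function whose maximum is decided by a choice of $m$ digits. We then divide the work of choosing these digits between two executions of the same ReLUs. Finally, we force the worst pair of nearby inputs to produce those two executions.

**The Core Function.** Fix integers $m,q\ge2$ and $K\ge1$, and put $Q=\{0,\dots,q-1\}^m$. Take a list of *generators* $(w_j,z_j)\in\mathbb Z^m\times\mathbb Z$, for $j=1,\dots,d$. Define

$$y(u)=\sum_j u_jw_j,\qquad s(u)=-\sum_j u_jz_j,\qquad \psi(v)=\max_{t\in\{0,\dots,q-1\}}(tv-Kt^2),$$

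$$G(u)=\sum_{i=1}^m\psi(y_i(u))+s(u)=\max_{\tau\in Q}\Big(\sum_j u_j(\langle w_j,\tau\rangle-z_j)-K\|\tau\|_2^2\Big).$$

Exchanging the two maxima gives

$$\max_{u\in[-1,1]^d}G(u)=\max_{\tau\in Q}\Phi(\tau),\qquad \Phi(\tau)=\sum_j|\langle w_j,\tau\rangle-z_j|-K\|\tau\|_2^2. \tag{1}$$

For Theorem 1 we make $\Phi$ constant, so that all $q^m$ cases are tight. For Theorem 2 we make $\Phi$ record the number of violated clauses of a formula.

**Example.** Let $m=q=2$, and for illustration allow $K=0$. The generators $((1,-1),0)$ and $((1,1),1)$ give

$$G(u)=\mathrm{ReLU}(u_1+u_2)+\mathrm{ReLU}(u_2-u_1)-u_2 .$$

Here $\Phi(\tau)=|\tau_1-\tau_2|+|\tau_1+\tau_2-1|=1$ for every $\tau$. Each of the four cases attains the maximum along a whole side of the square. The cases $(1,0)$ and $(0,1)$ both leave $u_2$ free, and the other two both leave $u_1$ free. The lower bound will come from free coordinates shared in this way.

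**Sharing the ReLUs.** Put $Y=1+\sum_j\|(w_j,z_j)\|_\infty$ and $\Lambda=3mqY$. A *head* is a network $H(\theta,y,s)$ such that, for some constant $c_H$,

$$H(1,y,s)-H(0,y,s)=\sum_{i=1}^m\psi(y_i)+s+c_H\qquad\text{whenever }\|(y,s)\|_\infty\le Y. \tag{2}$$

The argument $\theta$ tells an execution which of two roles it plays. We use three heads.

**(A)** For $q=2$, let
$$H=\sum_i\mathrm{ReLU}(y_i-K-\Lambda(1-\theta))+\mathrm{ReLU}(s+\Lambda(2\theta-1)).$$

The other two have the form
$$H=\max\{P+s-\Lambda(1-\theta),\ -P-\Lambda\theta\}.$$

**(B)** For $q=3$, take
$$P=\sum_i\mathrm{ReLU}(y_i-K-2K(1-\theta)).$$

**(C)** For $q=2^b$ and even $m$, take
$$P=\sum_{i\le m/2}\psi(v_i),\qquad v_i=\max\{y_i-\Lambda(1-\theta),\ y_{m/2+i}-\Lambda\theta\}.$$

**Lemma 1.** *These are heads. Heads (A) and (B) have $m+1$ ReLUs, and depths 1 and 2. Head (C) can be realized with $\frac m2(b+1)+1$ ReLUs and depth $b+2$.*

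**Coupling the Copies.** The network has $D=2d+1$ inputs, named $x_0$ and $x_j^+,x_j^-$. Write $\Sigma(x)$ for their sum, and set

$$\theta=x_0/\delta,\qquad u_j=(x_j^+-x_j^-)/(1-\delta).$$

The first layer is $h=(x_0,\Sigma(x),y(u),s(u))$, and the output is

$$N(x)=H(\theta,y(u),s(u))+C\,\big(\Sigma(x)+\min(x_0,\delta)\big). \tag{3}$$

Thus $N$ has one more ReLU than $H$, and the same depth.

To choose $C$, assign a number $L(v)$ to each node. Inputs get 1. A ReLU gets the number of its argument. An affine node gets the sum of its parents' numbers, weighted by the absolute values of the weights. Then $v$ is $L(v)$-Lipschitz in the $\ell_1$ norm of $x$. Let $L$ be the number assigned to the output of $H$, and set $C=\lceil 2L/\delta\rceil$.

**Lemma 2.** *The network (3) is monotone, and each true local query on it has a certificate with at most $4n$ lemmas. With $c_0=c_H+C(D+1)\delta$,*

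$$\omega(N)=c_0+\max_{\tau\in Q}\Phi(\tau).$$

**Why Lemmas Cannot Be Shared.** When $\Phi$ is constant, each $\tau$ gives a face of $[-1,1]^d$ on which the property is tight. Pick a random point on such a face and pretend that $s$ is slightly larger than it is. The later nodes then compute a violation of the property, and no fact about those nodes exposes the pretense.

Only lemmas that mention the inputs can expose it. We assign values to their atoms so that each lemma is almost always satisfied, on every face but one in a large family. Appendix III gives the details.

## 5 Related Work

Katz et al. [12] introduced the global robustness query studied here and showed that verification is NP-complete. Sälzer and Lange [16] later repaired and sharpened that proof. The two-copy encoding is an instance of self-composition [3]. Methods that relate two executions include ReluDiff [14], the twin-network encoding [19], differential zonotopes [1] and relational branch and bound [8]. Our results limit the worst case of such methods, and do not concern their performance on trained networks. We know of no earlier lower bound for global robustness with base greater than 2.

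Hadarean, Horn and King [10] prove lower bounds on the number of theory lemmas when only the atoms of the input may be used. Robere, Kolokolova and Ganesh [15] study SMT proof systems with and without new atoms. Lower bounds for branching trees with general disjunctions are due to Dadush and Tiwari [6] and to Gläser and Pfetsch [9]. Part and Tzameret [13] use exponentially large coefficients to obtain dag-like lower bounds for resolution over linear equations. None of these works addresses the relation between one and two copies of a network.

Several ingredients are borrowed. The link between ReLU verification and zonotopes, which underlies (1), appears in Froese, Grillo and Skutella [7]. Computing a convex function with $2^b$ pieces by $b$ folds follows Ben-Tal and Nemirovski [5] and Yarotsky [20]. Using a sphere to avoid collinear lattice points is Behrend's idea [4]. Lemma 3 is a quantitative form of the fact that triangles with parallel sides are homothetic, which is also used in the study of indecomposable polytopes [18].

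## 6 Conclusion and Next Steps

For deep networks, the second copy in a global robustness query squares the worst-case cost, up to lower-order terms in the exponent. For tight bounds, no linear relation between the copies and no reasoning about their hidden nodes prevents this. Under SETH, no other algorithm does either.

Three questions remain open. At depth 2 the base lies between 3 and 4, and we do not know its value. Our networks have polynomially many inputs, whereas controllers such as those in [12] have very few. Finally, our results do not rule out approximating $\omega(N)$ within a constant factor at roughly the cost of one copy.

# Appendix

## I. One Hidden Layer Needs Only One Split per ReLU

*Proof of Proposition 1.* Choose a phase for each of the $2n$ ReLUs, and one of the two directions in which the property can fail. Each choice gives a linear system. If the property holds, all these systems are infeasible, and their negations form a certificate.

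At depth 1 the output is an affine function of $x$ plus $\sum_i a_iv_i^f$, and each $v_i^b$ is affine in $x$. First derive $v^f\ge0$ and $v^f\ge v^b$ for all ReLUs of both copies. This takes at most $8n$ lemmas.

To refute $N(x)-N(x')>\epsilon$, fix the phase of ReLU $i$ in the first copy if $a_i\ge0$, and in the second copy otherwise. For its twin, keep only the two derived inequalities. This gives $2^n$ linear systems.

Suppose one of them has a solution. Lowering each relaxed $v^f$ to $\max(0,v^b)$ and recomputing the outputs does not decrease their difference. The result is a true counterexample. Hence all the systems are infeasible when the property holds. The other direction is symmetric.

In both cases every counterexample satisfies one of the systems, so linear programming decides the property in the stated time. ∎

## II. The Construction Is Correct

*Proof of Lemma 1.* Comparing consecutive values of $t$ gives

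$$\psi(v)=\sum_{t=1}^{q-1}\mathrm{ReLU}(v-(2t-1)K). \tag{4}$$

Assume $\|(y,s)\|_\infty\le Y$. Head (A) equals $0$ at $\theta=0$ and $\sum_i\psi(y_i)+s+\Lambda$ at $\theta=1$.

In (C), we have $v_i=y_i$ at $\theta=1$ and $v_i=y_{m/2+i}$ at $\theta=0$. In both (B) and (C), $0\le P\le mqY$ for $\theta\in\{0,1\}$. So $H=P+s$ at $\theta=1$ and $H=-P$ at $\theta=0$. The two values of $P$ add up to $\sum_i\psi(y_i)$, which proves (2).

It remains to compute $\psi$ with $b$ ReLUs when $q=2^b$. Let $A_b(v)=\sum_{|j|<2^{b-1}}|v-j|$, summed over integers $j$. By (4), $\psi(v)$ is an affine function plus $K\,A_b\big((v-(q-1)K)/2K\big)$.

We have $A_1(v)=|v|$. For $j>0$ we have $|v-j|+|v+j|=\big||v|-j\big|+|v|+j$. Therefore, for $b\ge2$,

$$A_b(v)=2^{b-1}|v|+A_{b-1}\big(|v|-2^{b-2}\big)+\text{const}.$$

Hence $b$ absolute values suffice. ∎

Each fold $|v|=2\,\mathrm{ReLU}(v)-v$ multiplies $L(v)$ by 3. For fixed $\delta$, it follows that $C$ and all numerators and denominators of the weights are polynomial in $m,q,K,Y$.

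*Proof of Lemma 2.* Since $C\ge L$, the function $H+C\Sigma$ is monotone in $x$. So is $N$.

*The value of $\omega$.* Let $\|x-x'\|_\infty\le\delta$, and put $p=\min(x',1-\delta)$ coordinatewise. Then $p\le x'$ and $x\le p+\delta\mathbf 1$. By monotonicity and the symmetry between $x$ and $x'$,

$$\omega(N)=\max_{p\in[0,1-\delta]^D}\big(N(p+\delta\mathbf 1)-N(p)\big).$$

The points $p$ and $p+\delta\mathbf 1$ have the same $u$, and this $u$ ranges over exactly $[-1,1]^d$. With $\theta=p_0/\delta$, the difference equals

$$H(\theta+1,y,s)-H(\theta,y,s)+C\big((D+1)\delta-\min(p_0,\delta)\big).$$

Replacing $p_0$ by $0$ changes each value of $H$ by at most $Lp_0$. It increases the last term by $C\min(p_0,\delta)\ge C\delta p_0\ge2Lp_0$. So we may take $p_0=0$. By (2) the difference is then $G(u)+c_0$, and (1) gives the formula.

*Local queries.* Consider a true upper bound on a box with top corner $\bar x$. The bound is at least $N(\bar x)$. On the box, the affine function $\sigma=\Sigma(\bar x)-\Sigma(x)$ equals $\|\bar x-x\|_1$.

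For each ReLU node $v$ of $H$, in order, derive the two atoms

$$\pm(v-v(\bar x))\le L(v)\,\sigma .$$

In either phase, each atom follows linearly from the box, the affine equations and the earlier atoms, because ReLU is 1-Lipschitz. This takes four lemmas per ReLU.

Two more lemmas give $\min(x_0,\delta)\le\min(\bar x_0,\delta)$. These atoms imply $N\le N(\bar x)+(L-C)\sigma\le N(\bar x)$, so one last lemma refutes the query. The total is less than $4n$. Lower bounds are handled in the same way from the bottom corner. ∎

## III. Each Lemma Settles Only One Case

### The generators

Let $\mathcal W$ consist of all nonzero vectors in $\mathbb Z^m$ with at most two nonzero entries, each of absolute value less than $q$. Then $|\mathcal W|\le2m^2q^2$.

Put $R=2q^2$. The generators are all pairs $(w,z)$ with $w\in\mathcal W$ and $z\in\{-R,\dots,R\}$. We index the coordinates of $\mathbb R^d$ by these pairs, and write $E_{w,z}$ for the unit vectors of $\mathbb R^d$ and $e_i$ for those of $\mathbb R^m$.

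Set $K=\sum_{w\in\mathcal W}w_1^2$. The set $\mathcal W$ is invariant under permutations and sign changes of coordinates, so $\sum_w\langle w,\tau\rangle^2=K\|\tau\|_2^2$. Also, for integers $|p|\le R$,

$$\sum_{z=-R}^R|p-z|=p^2+R(R+1). \tag{5}$$

Hence $\Phi$ is the constant $M=|\mathcal W|R(R+1)$.

For $\tau\in Q$, define $u^\tau_{w,z}=\operatorname{sgn}(\langle w,\tau\rangle-z)$, with $\operatorname{sgn}0=0$. Then $G(u^\tau)\ge\Phi(\tau)$, and so $G(u^\tau)=M$ by (1).

Fix a set $T\subseteq Q$ with at least two points and no three collinear. For $q=2$ we can take $T=Q$. In general, take the largest level set of $\|\tau\|_2^2$. A line meets a sphere at most twice, and

$$|T|\ge q^m/(mq^2). \tag{6}$$

### Slopes

For $a\in\mathbb R^d$ and $\tau\in T$, define

$$B_a(\tau)=(a_{e_1,\tau_1},\dots,a_{e_m,\tau_m}),\qquad g_a(\tau)=\max_{w\in\mathcal W}\big|a_{w,\langle w,\tau\rangle}-\langle w,B_a(\tau)\rangle\big|.$$

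The number $g_a(\tau)$ measures how far $\langle a,u\rangle$ is from being determined by $y(u)$ on the face belonging to $\tau$.

For distinct $\tau,\tau'\in T$, let $i$ be the first coordinate where they differ, and define the *slope*

$$c_a(\tau,\tau')=\frac{a_{e_i,\tau_i}-a_{e_i,\tau'_i}}{\tau'_i-\tau_i}.$$

It is linear in $a$ and symmetric in $\tau,\tau'$.

We now select one slope $\hat c_a(\tau)$ for each $a$ and $\tau$:

- If $a$ has at most one nonzero entry, let $\hat c_a(\tau)=0$.
- Otherwise let $\hat c_a(\tau)=c_a(\tau,\tau')$, where $\tau'$ minimizes $g_a$ over $T\setminus\{\tau\}$. Ties are broken by a fixed order.

Note that $\hat c_{-a}=-\hat c_a$. The selected slope need not be linear in $a$, but it is close to each of the linear ones.

**Lemma 3.** *For all $a$ and all distinct $\tau,\tau^*\in T$,*

$$|\hat c_a(\tau)-c_a(\tau,\tau^*)|\le8q\,\big(g_a(\tau)+2g_a(\tau^*)\big).$$

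*Proof.* We drop the subscript $a$.

Suppose first that $a=\lambda E_{w,z}$. If $c(\tau,\tau^*)\neq0$, then $(w,z)$ is $(e_i,\tau_i)$ or $(e_i,\tau_i^*)$ for some $i$, and $|c(\tau,\tau^*)|\le|\lambda|$. Testing the vector $-e_i$ in the definition of $g$ shows that $g(\tau)\ge|\lambda|$ or $g(\tau^*)\ge|\lambda|$. The bound follows.

For the other case, we first show that any distinct $\tau,\tau'\in T$ satisfy

$$\big\|B(\tau)-B(\tau')-c(\tau,\tau')(\tau'-\tau)\big\|_\infty\le g(\tau)+g(\tau'). \tag{7}$$

Write $\Delta=\tau'-\tau$, $V=B(\tau)-B(\tau')$ and $c=c(\tau,\tau')$. Let $i$ be the first coordinate with $\Delta_i\ne0$. Then $V_i=c\Delta_i$ by definition.

For $j\ne i$, the vector $w=\Delta_ie_j-\Delta_je_i$ lies in $\mathcal W$ and satisfies $\langle w,\tau\rangle=\langle w,\tau'\rangle$. The same entry of $a$ therefore occurs in the definitions of $g(\tau)$ and $g(\tau')$. This gives

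$$|\Delta_i|\cdot|V_j-c\Delta_j|=|\langle w,V\rangle|\le g(\tau)+g(\tau').$$

Since $|\Delta_i|\ge1$, (7) follows.

Now let $\tau'$ be the point selected in the definition of $\hat c(\tau)$. If $\tau'=\tau^*$ there is nothing to prove. Otherwise put

$$c_1=c(\tau,\tau'),\quad c_2=c(\tau',\tau^*),\quad c_3=c(\tau^*,\tau),\quad S=g(\tau)+g(\tau')+g(\tau^*).$$

Adding the vectors in (7) around the triangle yields

$$\big\|(c_1-c_2)(\tau'-\tau)+(c_2-c_3)(\tau^*-\tau)\big\|_\infty\le2S.$$

The three points are not collinear, so the two integer vectors have a nonzero $2\times2$ minor. Their entries are less than $q$ in absolute value. By Cramer's rule, $|c_1-c_2|$ and $|c_2-c_3|$ are each at most $4qS$.

Thus $|c_1-c_3|\le8qS$. Finally, $g(\tau')\le g(\tau^*)$ by the choice of $\tau'$. ∎

### The adversary

**Lemma 4.** *Let $\gamma>0$, and consider a query on one or more copies of a network. Suppose there is an affine map $\iota$ from $u\in\mathbb R^d$ to the input variables such that:*

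*(a) after substituting $\iota(u)$, each input constraint mentions at most one coordinate of $u$ and holds on $[-1,1]^d$;*

*(b) the first-layer vectors at $\iota(u)$ equal $\Gamma(y(u),s(u))$ for an affine map $\Gamma$;*

*(c) for every $\tau\in T$, the outputs computed from the first-layer values $\Gamma(y(u^\tau),s(u^\tau)+\gamma)$ violate the property.*

*Then every assisted certificate has at least $\min\{|T|,\ 1/(96m^2q^4\gamma)\}$ theory lemmas.*

*Proof.* For each $\tau\in T$ we define a random truth assignment to all atoms.

*Step 1: a random point.* For $w\in\mathcal W$, let

$$r_w=E_{w,\langle w,\tau\rangle}-\sum_i w_iE_{e_i,\tau_i}.$$

Then $y(r_w)=0$, $s(r_w)=0$, and $g_a(\tau)=\max_w|\langle a,r_w\rangle|$ for every $a$.

Put $\rho=1/(q|\mathcal W|)$. Draw independent $\xi_w$ uniformly from $[-\rho,\rho]$, and set

$$u=u^\tau+\sum_w\xi_wr_w .$$

Only coordinates where $u^\tau$ vanishes are changed, each by at most 1. Hence $u\in[-1,1]^d$, and $u$ has the same $y$ and $s$ as $u^\tau$.

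*Step 2: the assignment.* Give the first-layer variables the values in (c). Compute all later nodes and auxiliary variables from them. These numbers depend on $\tau$ but not on $\xi$.

Let $f$ be an affine function of the variables. Substituting these numbers, and $\iota(u)$ for the inputs, turns $f$ into $\langle a,u\rangle+\beta$. The vector $a$ depends only on $f$. Define

$$\operatorname{val}(f)=\langle a,u\rangle+\beta+\gamma\,\hat c_a(\tau).$$

Declare the atom $f\ge0$ true exactly when $\operatorname{val}(f)\ge0$. Since $\operatorname{val}(-f)=-\operatorname{val}(f)$, a strict literal $f>0$ is true exactly when $\operatorname{val}(f)>0$.

*Step 3: the query and the free formulas are satisfied.* An atom without input variables has $a=0$, so it receives its actual truth value. This takes care of the constraints after the first layer and the free formulas. By (c) it also takes care of the negated property.

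By (a), each input constraint has $\hat c_a(\tau)=0$ and is true.

By (b), a first-layer equation has $\langle a,u\rangle=\langle\alpha,y(u)\rangle+\lambda s(u)$ for some $\alpha$ and $\lambda$. That is, $a_{w,z}=\langle\alpha,w\rangle-\lambda z$. All slopes of this vector equal $\lambda$. Because $a_{-w,-z}=-a_{w,z}$, it cannot have exactly one nonzero entry. Hence $\hat c_a(\tau)=\lambda$. So $\operatorname{val}$ evaluates the equation with $s+\gamma$ in place of $s$, and the equation holds.

*Step 4: each theory lemma has at most one exceptional $\tau$.* The negation of a theory lemma is an infeasible system of literals $f_l\ge0$ or $f_l>0$. By Motzkin's transposition theorem [17], there are $\mu_l\ge0$ such that $\sum_l\mu_lf_l$ is a constant $\kappa\le0$. Moreover, if $\kappa=0$ then some strict literal has $\mu_l>0$. Fix these multipliers once, independently of $\tau$.

Let $a_l$ be the vector belonging to $f_l$, so that $\sum_l\mu_la_l=0$. Put

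$$J(\tau)=\sum_l\mu_l\,g_{a_l}(\tau),$$

and fix a minimizer $\tau^*$ of $J$ on $T$. We call $\tau^*$ the lemma's *exception*.

Let $\tau\ne\tau^*$. By linearity, $\sum_l\mu_lc_{a_l}(\tau,\tau^*)=0$. Lemma 3 therefore gives

$$\sum_l\mu_l\operatorname{val}(f_l)\le\kappa+8q\gamma\big(J(\tau)+2J(\tau^*)\big)\le\kappa+24q\gamma J(\tau). \tag{8}$$

Suppose the assignment falsifies the lemma. Then every $\operatorname{val}(f_l)$ is nonnegative, and the left side of (8) is strictly greater than $\kappa$. In particular, $J(\tau)>0$.

Write $g_l=g_{a_l}(\tau)$. The weights $\pi_l=\mu_lg_l/J(\tau)$ sum to 1 and do not depend on $\xi$. Over the indices with $\pi_l>0$, (8) shows that the $\pi$-average of $\operatorname{val}(f_l)/g_l$ is at most $24q\gamma$. By Markov's inequality, indices of total weight at least $1/2$ satisfy

$$0\le\operatorname{val}(f_l)\le48q\gamma\,g_l. \tag{9}$$

For fixed $l$ with $g_l>0$, the value $\operatorname{val}(f_l)$ is affine in $\xi$, and some $\xi_w$ has coefficient $\pm g_l$. Conditioning on the other coordinates of $\xi$ shows that (9) has probability at most $48q\gamma/(2\rho)$. The same bound holds for the expected weight of the indices satisfying (9). Consequently,

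$$\Pr[\text{the lemma is falsified}]\le48q\gamma/\rho\le96m^2q^4\gamma .$$

*Step 5: counting.* Suppose a certificate has fewer lemmas than stated. Then some $\tau\in T$ is the exception of none of them. For this $\tau$, a union bound gives a choice of $\xi$ that falsifies none of them. The resulting assignment satisfies the query, the free formulas and all the lemmas, which is a contradiction. ∎

*Proof of Theorem 1.* Use the generators above in the network (3). Monotonicity and part (i) follow from Lemma 2, which also gives $\omega(N)=M+c_0$.

Define $\iota$ by

$$x'_0=0,\qquad (x')_j^{\pm}=(1-\delta)(1\pm u_j)/2,\qquad x=x'+\delta\mathbf 1 .$$

We check the conditions of Lemma 4.

- Each input bound involves at most one $u_j$ and holds on $[-1,1]^d$. The constraints $|x_i-x_i'|\le\delta$ hold identically. This gives (a).
- In both copies, $x_0$ and $\Sigma$ are constant, and the rest of the first layer is $(y(u),s(u))$. This gives (b).
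- Since $\gamma\le1$, identity (2) applies with $s+\gamma$ in place of $s$. The outputs then differ by $M+\gamma+c_0>\epsilon$. This gives (c).

It remains to choose the parameters.

- Head (A) with $m=n-2$ and $T=Q$ gives $|T|=2^{n-2}$.
- Head (B) with $m=n-2$ gives $|T|=\Omega(3^n/n)$ by (6).
- Head (C) with $m=2\lfloor(n-2)/(b+1)\rfloor$ gives
$$|T|\ge\frac{4^{\,b(n-2)/(b+1)}}{m\,16^b}.$$
For fixed $b$ this is the third row of the table. For $b=\lceil\log_2n\rceil$ it is the fourth.

In each case $m,q=O(n)$. So $d$, $K$, $Y$ and $96m^2q^4$ are polynomial in $n$, as required. ∎

## IV. Faster Algorithms Would Refute SETH

*Proof of Theorem 2.* Fix one of the three heads, with constant $q$. Let $\lambda$ be $2$, $3$ or $4^{b/(b+1)}$, respectively. By Lemma 1, the network (3) satisfies $\lambda^n=O(q^m)$.

*Encoding assignments.* Take a $k$-CNF formula with $\nu$ variables, and a constant $\beta$. Divide the variables into groups of size $\beta$. Decode each group from $t=\lceil\beta/\log_2q\rceil$ digits by a fixed surjection. After padding $m$ to be even,

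$$m\log_2q\le\nu\,(1+\beta^{-1}\log_2q)+O(1). \tag{10}$$

*Encoding clauses.* Put $R=q^{kt}$. A clause depends on digits $i_1,\dots,i_r$ with $r\le kt$. Let $w=\sum_{j=1}^rq^{j-1}e_{i_j}$. The integer $\langle w,\tau\rangle\in[0,q^r)$ determines these digits. Let $\chi:\mathbb Z\to\{0,1\}$ indicate the values in this range at which the clause is violated.

For each integer $|z|\le R$, include the generator $(w,z)$ with multiplicity

$$2-\big(\chi(z+1)-2\chi(z)+\chi(z-1)\big)\in\{0,\dots,4\}.$$

For an integer $p$, the second difference of $z\mapsto|p-z|$ is 2 at $z=p$ and 0 elsewhere. Summation by parts and (5) show that these generators contribute

$$2p^2+2R(R+1)-2\chi(p),\qquad p=\langle w,\tau\rangle,$$

to the sum in $\Phi(\tau)$.

*Cancelling the quadratic terms.* For every other vector $w'$ obtained from $w$ by changing signs of entries, include each $(w',z)$ with $|z|\le R$ twice. The cross terms then cancel. The quadratic part contributed by all clauses is $\sum_iK_i\tau_i^2$, for nonnegative integers $K_i$.

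Set $K=1+\max_iK_i$, and add $K-K_i$ copies of each $(e_i,z)$ with $|z|\le R$. For an explicit constant $M'$ we now have

$$\Phi(\tau)=M'-2\cdot\#\{\text{clauses violated by }\tau\}.$$

*The reduction.* Put $\epsilon=M'+c_0-1$. By Lemma 2, $\omega(N)=\epsilon+1$ if the formula is satisfiable, and $\omega(N)\le\epsilon-1$ otherwise. For fixed $k$, $q$ and $\beta$, the network is monotone, has polynomially bounded weights, and is built in polynomial time.

Suppose an algorithm runs in time $\lambda^{(1-\eta)n}$ times a polynomial. Choose $\beta$ large, independently of $k$. By (10), the algorithm decides $k$-SAT in time $O(2^{(1-\eta/2)\nu})$ for every $k$, contradicting SETH.

This proves the statements for depths 1 and 2. For the base 4, choose $b$ so large that $4^{1-\eta}<4^{b/(b+1)}$, and apply the same argument with a smaller $\eta$. ∎

## V. Properties of $k$ Executions

*Proof of Theorem 3.* Use the generators of Appendix III with

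$$b=\lceil\log_2n\rceil,\qquad q=2^b,\qquad m=k\Big\lfloor\frac{n-k+1}{b+k-1}\Big\rfloor .$$

Index the entries of $y$ as $y_{t,i}$, with $1\le t\le k$ and $1\le i\le m/k$. The inputs are $x_0,\dots,x_d$. Put $\theta=kx_0$ and $u_j=2x_j-1$, and let the first layer be $(\theta,y(u),s(u))$. Define

$$v_i=\max_t\big(y_{t,i}+\Lambda(2t\theta-t^2)\big)-\Lambda\max_t(2t\theta-t^2),\qquad N=\sum_i\psi(v_i)+\frac sk .$$

The second maximum is shared by all $i$. So $N$ has $\frac mk(b+k-1)+k-1\le n$ ReLUs.

At $\theta=j\in\{1,\dots,k\}$, we have $2t\theta-t^2=j^2-(t-j)^2$. Since $\Lambda\ge2Y$, both maxima are attained at $t=j$, and $v_i=y_{j,i}$.

Consider $k$ executions with the same $u$ and with $\theta=1,\dots,k$. Their outputs sum to $G(u)$. The property that this sum is at most $M$ is therefore true.

The map sending $u$ to these $k$ inputs satisfies the conditions of Lemma 4 for every $\gamma>0$. Taking $\gamma$ small enough, every assisted certificate has at least $|T|\ge2^{kn-O(n/\log n)}$ lemmas. ∎
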